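\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
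\title{Robust Regression of General ReLUs via Local Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit agnostic learning of a general ReLU under the Gaussian distribution with label queries. Diakonikolas, Kane and Ma showed that squared error $O(\opt)+\eps$ can be reached efficiently with $d\,\polylog(R^2/\eps)+\tilde O(\min\{1/p,R^2/\eps\})$ queries, where $p$ is the bias of the optimal ReLU and $R$ bounds the norm of its weight vector. We give a short proof of this theorem. Our algorithm repeats one step: among about $1/p$ random points, take the one with the largest label, query $O(d)$ perturbations of it, and fit an affine function by least squares. The step needs no warm start and converges superlinearly, so the coefficient of $d$ improves to $O(\log(1/p)(\log\log(R^2/\eps))^2)$. The value of $p$ is used only to decide when to stop, and we show that no learner with this query bound can stop without such information.
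\end{abstract}

\section{Introduction}

A ReLU is a function $\sigma(W\cdot x-t)$ on $\R^d$, where $\sigma(z)=\max\{z,0\}$. In agnostic ReLU regression the labels are arbitrary, and the learner competes with $\opt$, the least squared error of any ReLU. From random Gaussian examples, error $O(\opt)+\eps$ can be reached in polynomial time. This was shown for homogeneous ReLUs in \cite{DGK20,WZDD23} and for arbitrary thresholds in \cite{GV25,ZWDD25}, and \cite{LWY27} recently brought the constant down to any fixed number above one. A large threshold makes random examples wasteful. If the target is nonzero with probability $p$, then only one example in $1/p$ lands where it is linear.

Diakonikolas, Kane and Ma \cite{DKM25} showed that a learner who chooses its own points pays for $1/p$ and for $d$ additively. Theirs is the only proof of this theorem that we know of, and it has several parts. It guesses the norm and the threshold of the target on a grid. It obtains a warm start from the halfspace initialization of \cite[Theorems 3.8 and F.1]{DKM24}. It then interleaves two gradient methods, one for the direction and one for the norm and threshold, whose means and variances are computed with the Ornstein--Uhlenbeck semigroup. A second grid search and a tournament complete the algorithm. We ask:
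\begin{quote}
\emph{Can one elementary step both find the target ReLU and refine it?}
\end{quote}

\paragraph{Our Results}
Ordinary least squares, run on suitably chosen queries, is such a step. It gives the main theorem of \cite{DKM25} with a slightly better bound (the formal version is Theorem~\ref{th main}).

\begin{theorem}[Main Result, Informal]\label{th informal}
Let the optimal ReLU have bias $p$ and weight vector of norm at most $R$, and let $N=\min\{1/p,R^2/\eps\}$. There is an algorithm that, with high probability, finds a ReLU of error $O(\opt)+\eps$ within
\[
M=O\big((N+d\log N)\,(\log\log(R^2/\eps))^2\big)\le \tilde O(N)+d\,\polylog(R^2/\eps)
\]
queries and $\poly(M)$ time.
\end{theorem}

The algorithm does not guess the norm of the target or the value of $\opt$, and it starts from an arbitrary direction. Its analysis uses no earlier learning result. Besides elementary probability, it needs a Gaussian tail estimate, the concentration of a sample covariance matrix, and the anti-concentration of affine functions under log-concave measures.

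The role of $p$ needs a comment, because \cite{DKM25} does not say whether $p$ is an input. The proof there counts the cost of initialization for a correct guess of the threshold, and the matching lower bound is stated under a promise that the bias is at least $p$. Our algorithm runs without knowing $p$, and its hypothesis is accurate from the $M$-th query on. To halt at that moment it needs a lower bound on $p$, and the trivial bound $0$ gives $N=R^2/\eps$. The stronger reading, in which the learner also halts within the stated bound with no information on $p$, is false (Proposition~\ref{prop impossible}). It does hold when the target has norm $\Omega(R)$ and $\opt\le\eps$ (Proposition~\ref{prop stop}). We do not revisit the two lower bounds of \cite{DKM25}.

Several of our ingredients are known. Perturbing a rare example by noise that preserves the Gaussian distribution is the idea behind the initialization of \cite{DKM24}. Narrowing the sampling distribution along the current direction is the localization technique of \cite{ABL17,DKS18}. Repeated least squares on the region where a model is linear goes back at least to \cite{Bre93}; see \cite{JH18} for ReLUs, and \cite{GR20} for superlinear convergence in mixed linear regression. We boost confidence with medians as in \cite{NY83,HS16,LM20}. Our contribution is to combine these into one step, centered at a fresh example in every round, that works at all scales and recovers all parameters at once.

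\paragraph{Preliminaries and Notation}
Let $\gamma$ be the standard Gaussian distribution on $\R^d$. We work in the model of \cite{DKM25}.

\begin{definition}[Agnostic ReLU Regression with Queries]
A labeling function assigns a real random variable $y(x)$ to each $x\in\R^d$, and a query at $x$ returns a draw of $y(x)$. Write $\norm{f}_2^2=\E f^2$, with the expectation over $x\sim\gamma$ and the label, and put $\err(h)=\norm{h-y}_2^2/2$. Let $h^*$ minimize $\err$ among the functions $\sigma(W\cdot x-t)$ with $\norm{W}\le R$ and $t\ge0$, and put $\opt=\err(h^*)$. Given $R$ and $\eps,\delta\in(0,1)$, the learner must find $\hat h$ with $\err(\hat h)\le O(\opt)+\eps$ with probability at least $1-\delta$.
\end{definition}

The \emph{bias} of a ReLU $h$ is $\pr_{x\sim\gamma}(h(x)>0)$, and $p$ is the bias of $h^*$. The \emph{noise} is $\xi=y-h^*$. The zero function counts as a ReLU; if $h^*=0$, then $1/p=\infty$. We write $\norm{\cdot}$ for the Euclidean norm, $\theta(\cdot,\cdot)\in[0,\pi]$ for the angle between two vectors, and $\psi$ and $\Phi$ for the density and upper tail of a standard normal variable. Logarithms are natural. Real arithmetic, Gaussian samples, and evaluations of elementary functions and of $\Phi$ have unit cost.

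\paragraph{Organization}
Section~\ref{sec step} analyzes one step when $p$ is known up to a factor of two. Section~\ref{sec main} iterates the step and gives the main theorem. Section~\ref{sec stop}, which the main theorem does not use, discusses stopping. Full proofs are in the appendix.

\section{Warm-up: One Round of Local Least Squares}\label{sec step}

Suppose $h^*\ne0$, and write $h^*(x)=r\sigma(w\cdot x-t)$ with $\norm{w}=1$, $0<r\le R$ and $t\ge0$. Then $p=\Phi(t)$. A Gaussian point that passes the threshold typically does so by about $1/(t+1)$, so we measure depth in this unit:
\[
T=t+1,\qquad U(x)=T\,(w\cdot x-t),\qquad \lambda=r/T,\qquad\text{so that}\quad h^*=\lambda\,\sigma(U).
\]

\begin{lemma}[Depth of a Gaussian Point]\label{lm depth}
For $x\sim\gamma$, the density of $U(x)$ is at most $2pe^{-u}$ at every $u\in\R$, and $\pr(U\ge4)\ge5p/K$ for an absolute constant $K\ge5$. Hence $80p/K\le\norm{\sigma(U)}_2^2\le4p$. If $K/p\le n<2K/p$, then $T\le3\sqrt{\log n}=O(T)$.
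\end{lemma}

Call an integer $n$ \emph{matched} if $K/p\le n<2K/p$. Let $\kappa_0$ be a sufficiently small absolute constant. In this section and in Appendix~\ref{app step}, the constants hidden by $O(\cdot)$ do not depend on $\kappa_0$. Put $s=\kappa_0/(12\sqrt{\log n})$. For matched $n$,
\begin{equation}\label{eq s}
sT\le\kappa_0/4\qquad\text{and}\qquad 1/(sT)=O(1/\kappa_0).
\end{equation}
The step is Algorithm~\ref{alg fit}, in which $C_1$ is a large absolute constant.

\begin{algorithm}[H]
\caption{\textsc{LocalFit} (Fit an affine function near a point with a large label)}\label{alg fit}
\begin{algorithmic}[1]
\State \textbf{Input:} an integer $n\ge2$, a unit vector $v$, and a width $\rho\in[s,1]$.
\State \textbf{Output:} an affine function $\ell$.
\State Query $n$ independent points from $\gamma$. Let the \emph{anchor} $a$ be one with the largest label.
\State Set $S=s\,vv^\top+\rho\,(I-vv^\top)$, $A=(I-S^2)^{1/2}$ and $m=Aa$.
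\State Draw $k=C_1d$ independent points $z_j$ from $\gamma$ conditioned on $|v\cdot z_j|\le1$.
\State Query the points $x_j=m+Sz_j$, obtaining labels $y_j$.
\State \Return an affine function $\ell$ minimizing $\sum_j(\ell(x_j)-y_j)^2$.
\end{algorithmic}
\end{algorithm}

Dividing all labels by $\lambda$ changes no query and divides $\ell$ by $\lambda$, so we may take $\lambda=1$. Write $\theta=\theta(v,w)$. For the rest of this section, assume that $n$ is matched and that, for some $0<\kappa\le\kappa_0$,
\begin{equation}\label{eq hyp}
\rho T\theta\le\kappa\qquad\text{and}\qquad\norm{\xi}_2\le\kappa^2\sqrt p.
\end{equation}
The first condition says that the part of the perturbation orthogonal to $v$ changes the depth by about $\kappa$ at most. When $\rho=s$, it holds with $\kappa=\kappa_0$ for \emph{every} $v$. This is why no warm start is needed. One step squares the bound.

\begin{proposition}[One Step]\label{prop step}
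With probability at least $3/4$, the output of \textsc{LocalFit} satisfies:
\begin{enumerate}
\item[(a)] $\nabla\ell\ne0$ and $\rho T\,\theta(\nabla\ell,w)=O(\kappa^2)$;
\item[(b)] if $\rho=1$, then $\norm{\sigma(\ell)-h^*}_2=O(\kappa^2\sqrt p/\kappa_0)$, and $\sigma(\ell)$ has bias at least $1/n$.
\end{enumerate}
\end{proposition}

The proposition follows from two lemmas; all three are proved in Appendix~\ref{app step}. First, the noise is too weak to move any of the $n$ labels by more than $1$. So the anchor lies well inside the region where $h^*$ is linear, and multiplying it by $A$ barely changes its depth.

\begin{lemma}[Depth of the Center]\label{lm anchor}
With probability at least $0.9$, we have $1\le U(m)\le O(1)$.
\end{lemma}

Second, the labels $y_j$ are close to the affine function $U$. The anchor is one of $n$ Gaussian points, and the perturbation, apart from the conditioning, preserves $\gamma$. So each $x_j$ has density $O(1/p)$ with respect to $\gamma$ whatever the labels are, and the noise at $x_j$ has size $O(\kappa^2)$. The kink of the ReLU also costs $O(\kappa^2)$, since a query reaches it only through a large Gaussian deviation.

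\begin{lemma}[Accuracy of the Fit]\label{lm fit}
Let $\Delta=\ell-U$. With probability at least $3/4$, we have $1\le U(m)\le O(1)$ and
$|\Delta(m)|+\norm{S\,\nabla\Delta}=O(\kappa^2)$.
\end{lemma}

\section{Learning an Arbitrary ReLU by Iterating the Local Fit}\label{sec main}

Put $Q=16+R^2/\eps$ and $N=\min\{1/p,Q\}$. The constant $16$ only keeps $\log\log Q$ above $1$.

\begin{theorem}\label{th main}
There is an algorithm that receives only $d,R,\eps,\delta$, maintains a ReLU $\hat h$, and has the following guarantee for every labeling function. With probability at least $1-\delta$, after at most
\[
M=O\Big((N+d\log N)\cdot\log\log Q\cdot\log\frac{\log Q}{\delta}\Big)
\]
queries and $\poly(d,M)$ time, and at all later times, $\err(\hat h)\le O(\opt)+\eps$.
\end{theorem}

Separating the cases $N\ge\log Q$ and $N<\log Q$ shows that $N(\log\log Q)^2\le N\log^2N+\polylog(Q)$. So stopping after $M$ queries gives \cite[Theorems 1.1 and 3.1]{DKM25}.

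The learner is Algorithm~\ref{alg main}. It uses $J=\lceil C\log\log Q\rceil$ and the odd number $q=2\lceil C\log(\frac{\log Q}{\delta})\rceil+1$, where $C$ is a large absolute constant. We call an iteration of the outer loop a \emph{stage}, and an iteration of the inner loop a \emph{round}.

\begin{algorithm}[H]
\caption{\textsc{IteratedFit} (Learn a ReLU from an arbitrary starting direction)}\label{alg main}
\begin{algorithmic}[1]
\State \textbf{Input:} $d,R,\eps,\delta$.
\State \textbf{Output:} a ReLU $\hat h$, updated after each stage.
\State $\cH\gets\{0\}$ and $\hat h\gets0$.
\For{$n=2,4,8,\dots$ with $n<2KQ$}
  \State $v_0\gets e_1$ and $s\gets\kappa_0/(12\sqrt{\log n})$.
  \For{$i=0,\dots,J$}
    \State $\rho_i\gets\min\{1,2^is\}$.
    \State Run \textsc{LocalFit}$(n,v_i,\rho_i)$ independently $q$ times, obtaining $\ell_1,\dots,\ell_q$.
    \State $v_{i+1}\gets$ the most central of the directions of $\nabla\ell_1,\dots,\nabla\ell_q$.
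  \EndFor
  \State Add to $\cH$ each $\sigma(\ell_j)$ from round $J$ whose bias is at least $1/n$.
  \State Query $q$ fresh batches of $Cn$ points from $\gamma$. Let $\hat h$ minimize $\score(h)$ over $\cH$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Direction Update}
The \emph{most central} of $q$ unit vectors is one whose median angle to all $q$ of them is smallest. (A zero gradient is given the direction $e_1$.) If a majority of the vectors lie within angle $\phi$ of $w$, then the most central one lies within $3\phi$. Indeed, every member of that majority has median angle at most $2\phi$. So the most central vector is within $2\phi$ of a majority, and two majorities intersect.

In the matched stage, a round therefore replaces a bound $\kappa$ on $\rho T\theta$ by $O(\kappa^2)$, even though $\rho$ doubles. After $O(\log\log Q)$ rounds, $\rho$ equals $1$ and $\kappa$ has fallen to the level set by the noise and by $\eps$. Proposition~\ref{prop step}(b) then supplies an accurate ReLU.

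\paragraph{Hypothesis Selection}
For a batch $X$, let $\norm{f}_X$ be the root mean square of $f$ on $X$. We define $\score(h)$ as the median of $\norm{y-h}_X$ over the $q$ batches. Random points suffice for this test, because every nonzero candidate is active with probability at least $1/n$.

\begin{lemma}[Validation]\label{lm select}
Let each of $h,h'$ be zero or a ReLU of bias at least $1/n$. With probability $1-e^{-\Omega(q)}$ over the batches of stage $n$,
\[
\score(h')\le5\norm{y-h'}_2\qquad\text{and}\qquad\score(h)\ge\tfrac12\norm{h-h'}_2-5\norm{y-h'}_2 .
\]
\end{lemma}

Lemma~\ref{lm select} and Theorem~\ref{th main} are proved in Appendix~\ref{app main}.

\section{Stopping Rules and the Necessity of a Bound on the Bias}\label{sec stop}

A learner that has found a ReLU of small norm and large bias cannot tell whether the labels also hide a more important ReLU of large norm and small bias. For this reason it cannot halt on its own within the bound of Theorem~\ref{th informal}, or within that of \cite{DKM25}.

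\begin{proposition}\label{prop impossible}
Let $R=1$. No algorithm that receives only $d$ and $\eps$ has the following guarantee for all labeling functions with $\opt\le\eps$: with probability at least $0.9$, it halts within $(1/p+d)\,\polylog(d/\eps)$ queries and returns a hypothesis of error $O(\opt)+\eps$.
\end{proposition}

The obstruction disappears when the norm $r$ of the optimal weight vector is comparable to $R$.

\begin{proposition}\label{prop stop}
Halt Algorithm~\ref{alg main} after the first stage in which $n\cdot\score(0)^2\ge400KR^2$, or else after its last stage. With probability at least $1-2\delta$, the output has error $O(\opt)+\eps$ and, if $\opt\le\eps$, the cost is that of Theorem~\ref{th main} with $N$ replaced by $O(\min\{(R/r)^2\log(1/p)/p,\;Q\})$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app stop}.

\appendix

\section*{Appendix}

\paragraph{Structure of Appendix}
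Appendix~\ref{app background} states the three standard facts behind the main theorem. Appendices~\ref{app step} and~\ref{app main} contain its whole proof. Appendix~\ref{app stop} treats stopping.

\section{Probabilistic Background}\label{app background}

\begin{fact}[Komatsu's Inequality]\label{fact tail}
For $t\ge0$,
\[
\frac{2\psi(t)}{t+\sqrt{t^2+4}}\le\Phi(t)\le\frac{2\psi(t)}{t+\sqrt{t^2+2}} .
\]
In particular, $\Phi(t)/2\le\psi(t)/(t+1)\le\Phi(t)$.
\end{fact}

\begin{fact}[{\cite[Theorem 5.39 and Remark 5.40]{Ver12}}]\label{fact cov}
Let $Y_1,\dots,Y_k$ be i.i.d.\ random vectors in $\R^{d+1}$ with sub-Gaussian norm $O(1)$. If $k\ge C_1d$ for a large enough constant $C_1$, then with probability at least $0.95$ the matrix $\frac1k\sum_jY_jY_j^\top$ is within $1/8$ of $\E Y_1Y_1^\top$ in operator norm.
\end{fact}

\begin{fact}[{Degree-one case of \cite[Theorem 8]{CW01}}]\label{fact cw}
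There is an absolute constant $c>0$ such that, for every log-concave probability measure $\mu$ on $\R^d$ and every affine function $f$, we have $\mu\big(|f|\ge c\norm{f}_{L^4(\mu)}\big)\ge3/4$.
\end{fact}

\section{Omitted Proofs from Section~\ref{sec step}}\label{app step}

\subsection{Proof of Lemma~\ref{lm depth}}

Since $t=T-1$, the density of $U$ at $u$ is
\[
\frac{\psi(t+u/T)}{T}=\frac{\psi(t)}{T}\exp\Big(-u+\frac uT-\frac{u^2}{2T^2}\Big).
\]
By Fact~\ref{fact tail} and the inequality $z-z^2/2\le1/2$, this is at most $2pe^{-u}$. For $u\ge0$ it is at least $\frac p2e^{-u-u^2/2}$. Integrating gives the bounds on $\pr(U\ge4)$ and $\norm{\sigma(U)}_2^2$. Finally, $p\le e^{-t^2/2}$ and Fact~\ref{fact tail} show that a matched $n$ satisfies $5e^{t^2/2}\le n\le2KT/\psi(t)$. Taking logarithms gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lm anchor}}

We first bound the change in depth caused by $A$. We have $U(x)-U(Ax)=T\,\zeta\cdot x$, where $\zeta=(I-A)w$. The matrices $A$ and $S$ commute, and $0\preceq I-A\preceq S^2\preceq S$. By \eqref{eq s} and \eqref{eq hyp}, $\norm{Sw}\le s+\rho\theta\le2\kappa_0/T$. Hence
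\[
0\le\zeta\cdot w\le\norm{Sw}^2\le4\kappa_0^2/T^2\qquad\text{and}\qquad\norm{\zeta}\le\norm{Sw}\le2\kappa_0/T .
\]
Split $x\sim\gamma$ into its independent components along $w$ and orthogonal to $w$. Since $\E[(w\cdot x)\Ind\{U>0\}]=\psi(t)\le Tp$, we get
\begin{equation}\label{eq drift}
\E\big[|U(x)-U(Ax)|\,\Ind\{U(x)>0\}\big]\le T\big((\zeta\cdot w)\,Tp+\norm{\zeta}\,p\big)\le6\kappa_0p .
\end{equation}

Now consider four bad events for the $n$ points, and recall that $K\le np<2K$.
\begin{enumerate}
\item No point has $U\ge4$. By Lemma~\ref{lm depth}, this has probability at most $(1-5p/K)^n\le e^{-5}$.
\item Some point has $U>\log(400K)$. By Lemma~\ref{lm depth}, this has probability at most $2np/(400K)\le0.01$.
\item Some point has $|\xi|>1$. By \eqref{eq hyp}, this has probability at most $n\kappa^4p\le2K\kappa_0^4$.
\item Some point has $U(x)>0$ and $|U(x)-U(Ax)|>1$. By \eqref{eq drift}, this has probability at most $12K\kappa_0$.
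\end{enumerate}
For small $\kappa_0$ these probabilities sum to less than $0.1$. If no bad event occurs, the largest label is at least $3$, so $U(a)\ge2$. Therefore $1\le U(m)\le1+\log(400K)$. \qed

\subsection{Proof of Lemma~\ref{lm fit}}

The residual of the affine function $U$ at the $j$-th query is
\[
y_j-U(x_j)=\xi_j+\sigma(-U(x_j)),\qquad\text{where }\xi_j=y_j-h^*(x_j).
\]
We bound the two terms and then apply least squares.

\paragraph{The Noise}
The anchor is one of $n$ points drawn from $\gamma$, so its law has density at most $n$ with respect to $\gamma$. The point $z_j$ is independent of the anchor and has density at most $3/2$. Since $A^2+S^2=I$, the map $(a,z)\mapsto Aa+Sz$ sends $\gamma\otimes\gamma$ to $\gamma$. So the law of $x_j$ has density at most $3n/2$, and $\E\xi_j^2\le\frac32n\norm{\xi}_2^2\le3K\kappa^4$. By Markov's inequality, $\frac1k\sum_j\xi_j^2=O(\kappa^4)$ with probability at least $0.95$.

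\paragraph{The Kink}
We have
\[
U(x_j)=U(m)+sT\,(w\cdot v)(v\cdot z_j)+G_j,\qquad\text{where }G_j=\rho T\,(\proj_{v^\perp}w)\cdot z_j .
\]
The middle term is at most $sT\le1/2$ in absolute value. The conditioning on $v\cdot z_j$ does not affect $G_j$, which is a centered Gaussian of variance at most $\kappa^2$. When $U(m)\ge1$, it follows that
\[
\sigma(-U(x_j))\le\sigma(|G_j|-1/2)\le G_j^2 .
\]
Since $\E G_j^4\le3\kappa^4$, Markov's inequality gives $\frac1k\sum_jG_j^4=O(\kappa^4)$ with probability at least $0.95$.

\paragraph{Least Squares}
The vectors $(1,z_j)$ are i.i.d.\ with sub-Gaussian norm $O(1)$. Their second moment matrix is at least $I/4$, because $\E z_j=0$ and a standard normal variable conditioned on $[-1,1]$ has variance $0.29\ldots$. By Fact~\ref{fact cov}, their empirical second moment matrix is at least $I/8$ with probability at least $0.95$.

These three events and that of Lemma~\ref{lm anchor} hold together with probability at least $3/4$. Since $U$ is affine, the vector $(\Delta(x_j))_j$ is the orthogonal projection of $(y_j-U(x_j))_j$ onto the space of value vectors of affine functions. Also $\Delta(x_j)=\Delta(m)+(S\nabla\Delta)\cdot z_j$. Therefore
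\[
\frac18\big(\Delta(m)^2+\norm{S\nabla\Delta}^2\big)\le\frac1k\sum_j\Delta(x_j)^2\le\frac1k\sum_j\big(y_j-U(x_j)\big)^2\le\frac2k\sum_j\big(\xi_j^2+G_j^4\big)=O(\kappa^4),
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop step}}

Assume the conclusion of Lemma~\ref{lm fit}. Write $\nabla\Delta=\beta Tw+b$ with $b\perp w$, so that $\nabla\ell=(1+\beta)Tw+b$. Since $S\succeq sI$, \eqref{eq s} gives
\[
|\beta|\le\frac{\norm{S\nabla\Delta}}{sT}=O(\kappa^2/\kappa_0).
\]
To bound $b$, split $\nabla\Delta$ along $v$ and $v^\perp$, and use $\norm{\proj_{w^\perp}v}\le\theta$:
\[
\rho\norm{b}\le\rho\theta\,|v\cdot\nabla\Delta|+\rho\norm{\proj_{v^\perp}\nabla\Delta}\le\Big(\frac{\rho\theta}{s}+1\Big)\norm{S\nabla\Delta}=O(\kappa^2).
\]
The last step uses $\rho\theta/s\le\kappa_0/(sT)=O(1)$.

\paragraph{Part (a)}
Since $\kappa^2/\kappa_0\le\kappa_0$ and $\kappa_0$ is small, $|\beta|\le1/2$. So the angle between $\nabla\ell$ and $w$ is acute, and it is at most its tangent, which is at most $2\norm{b}/T=O(\kappa^2/(\rho T))$.

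\paragraph{Part (b)}
If $\rho=1$, then $m$ is a multiple of $v$ and $\theta\le\kappa/T$. Since $w\cdot m=t+U(m)/T=O(T)$, we get $\norm{\proj_{w^\perp}m}=(w\cdot m)\tan\theta=O(1)$, and so $|b\cdot m|=O(\kappa^2)$. Now
\[
\Delta(x)=\Delta(m)+\beta\big(U(x)-U(m)\big)+b\cdot x-b\cdot m .
\]
For $x\sim\gamma$, write $b\cdot x=\norm{b}Z$, where $Z$ is a standard normal variable independent of $U$, and put $B=1+|Z|$. The bounds above give
\[
|\ell-U|\le\alpha\,(|U|+B),\qquad\text{where }\alpha=O(\kappa^2/\kappa_0)\text{ and }\alpha\le1/2 .
\]
If $U\le-B$, then $\ell\le(U+B)/2\le0$, so both $\sigma(\ell)$ and $\sigma(U)$ vanish. Elsewhere we use that $\sigma$ is $1$-Lipschitz. By Lemma~\ref{lm depth},
\begin{align*}
\norm{\sigma(\ell)-\sigma(U)}_2^2&\le\alpha^2\,\E\int_{-B}^\infty(|u|+B)^2\,2pe^{-u}\,du\\
&\le2\alpha^2p\,\E\Big[e^B\int_0^\infty(u+2B)^2e^{-u}\,du\Big]=O(\alpha^2p).
\end{align*}
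Finally, if $U\ge4$ and $|Z|\le1$, then $\ell\ge(U-B)/2>0$. This event has probability at least $5p/(2K)\ge1/n$. \qed

\section{Omitted Proofs from Section~\ref{sec main}}\label{app main}

\subsection{Proof of Lemma~\ref{lm select}}

Write $h=\sigma(\ell)$ and $h'=\sigma(\ell')$ with $\ell,\ell'$ affine, and let $g=h-h'$. We first show that
\begin{equation}\label{eq fourth}
\E g^4=O(n)\,\norm{g}_2^4 .
\end{equation}
By symmetry it suffices to bound $\E\sigma(g)^4$. The function $\sigma(g)$ vanishes outside $P=\{\ell>0\}$, so we may assume that $h\ne0$ and hence $\gamma(P)\ge1/n$. Checking the two signs of $\ell'$ shows that, on $P$,
\[
\sigma(g)\le\min\{\ell,\;|\ell-\ell'|\}\le|g| .
\]
Let $\mu$ be $\gamma$ conditioned on $P$, which is log-concave. Let $\tau$ be the smaller of the $L^4(\mu)$ norms of $\ell$ and $\ell-\ell'$. The left inequality gives $\E\sigma(g)^4\le\gamma(P)\tau^4$. By Fact~\ref{fact cw}, the minimum is at least $c\tau$ with $\mu$-probability at least $1/2$, so the right inequality gives $\norm{g}_2^2\ge\gamma(P)c^2\tau^2/2$. Hence $\E\sigma(g)^4\le4c^{-4}\norm{g}_2^4/\gamma(P)$, which proves \eqref{eq fourth}.

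Let $X$ be one batch. By \eqref{eq fourth} and Chebyshev's inequality, $\norm{g}_X\ge\norm{g}_2/2$ with probability at least $0.96$. By Markov's inequality, $\norm{y-h'}_X\le5\norm{y-h'}_2$ with probability at least $0.96$. By Hoeffding's inequality, a majority of the batches satisfy both bounds with probability $1-e^{-\Omega(q)}$. Since $\norm{y-h}_X\ge\norm{g}_X-\norm{y-h'}_X$, both claims about the medians follow. \qed

\subsection{Proof of Theorem~\ref{th main}}

It suffices to reach error $O(\opt+\eps)$, since dividing $\eps$ by a constant changes $M$ by a constant factor. Put $\eta^2=\norm{\xi}_2^2+\eps=2\,\opt+\eps$, and let $n^*$ be the first stage with $n^*\ge KN$. This stage exists, and $n^*<2KN$. Stage $n$ makes $O((n+d)Jq)$ queries. So the stages up to $n^*$ make $O((N+d\log N)Jq)$ queries, which is the bound $M$, and they take $\poly(d,M)$ time.

\paragraph{Selection}
In each stage, apply Lemma~\ref{lm select} to every $h\in\cH$, taking $h'$ to be the member of $\cH$ with least error. There are $O(q\log^2Q)$ applications in total, so all of them succeed with probability at least $1-\delta/2$. Then $\score(\hat h)\le\score(h')$ implies $\norm{\hat h-h'}_2\le20\norm{y-h'}_2$. So after every stage,
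\begin{equation}\label{eq oracle}
\norm{y-\hat h}_2\le21\min_{h\in\cH}\norm{y-h}_2 .
\end{equation}
As $\cH$ only grows, it remains to show that, with probability at least $1-\delta/2$, some $h\in\cH$ has $\norm{h-h^*}_2=O(\eta)$ after stage $n^*$.

\paragraph{Weak Signal}
If $h^*=0$, take $h=0$. The same choice works if $\eta\ge\kappa_0^2\lambda\sqrt p$, because then $\norm{h^*}_2\le2\lambda\sqrt p\le2\eta/\kappa_0^2$ by Lemma~\ref{lm depth}.

\paragraph{Strong Signal}
Otherwise $\eta=\kappa_*^2\lambda\sqrt p$ for some $0<\kappa_*<\kappa_0$. Then $\eps\le\kappa_*^4R^2p$, which gives both $1/p\le Q$ and $\kappa_*\ge Q^{-1/4}$. So $N=1/p$, and $n^*$ is matched. Rescale the labels, and $\eta$ with them, so that $\lambda=1$. For $i\ge1$ put $\kappa_i=\max\{\kappa_{i-1}^{3/2},\kappa_*\}$. Then $\norm{\xi}_2\le\kappa_i^2\sqrt p$ for all $i\ge0$. We claim that, in stage $n^*$,
\[
\rho_iT\,\theta(v_i,w)\le\kappa_i\qquad\text{for }i=0,\dots,J.
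\]
For $i=0$, the left side is at most $\pi sT\le\kappa_0$. Suppose that the claim holds for $i$. Then \eqref{eq hyp} holds with $\kappa=\kappa_i$. By Hoeffding's inequality, a majority of the $q$ fits in round $i$ satisfy the conclusions of Proposition~\ref{prop step}, with probability $1-e^{-\Omega(q)}$. Taking the most central direction costs a factor of $3$, and $\rho_{i+1}\le2\rho_i$. So for a constant $C_2$ that does not depend on $\kappa_0$,
\[
\rho_{i+1}T\,\theta(v_{i+1},w)\le C_2\kappa_i^2\le\kappa_i^{3/2}\le\kappa_{i+1},
\]
provided that $\kappa_0\le C_2^{-2}$. The $J+1$ rounds fail with total probability at most $(J+1)e^{-\Omega(q)}\le\delta/2$.

Since $1/s=O(\sqrt{\log Q})$ and $\kappa_*\ge Q^{-1/4}$, the choice $J=\lceil C\log\log Q\rceil$ makes $\rho_J=1$ and $\kappa_J=\kappa_*$. By Proposition~\ref{prop step}(b), some fit $\ell$ of round $J$ has $\sigma(\ell)$ added to $\cH$, and it satisfies $\norm{\sigma(\ell)-h^*}_2=O(\kappa_*^2\sqrt p/\kappa_0)=O(\eta)$. \qed

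\section{Omitted Proofs from Section~\ref{sec stop}}\label{app stop}

\subsection{Proof of Proposition~\ref{prop impossible}}

As in the proof of \cite[Theorem 4.1]{DKM25}, we hide a ReLU by erasing it far from the origin. Let $t\to\infty$. For a unit vector $w$, put $g_w(x)=\sigma(w\cdot x-t)$. Take $\eps=\norm{g_w}_2^2/t=e^{-\Theta(t^2)}$ and $d=\lceil t^3\rceil$, and define
\[
y_0(x)=\sqrt\eps\,\sigma(e_1\cdot x),\qquad y_w(x)=y_0(x)+g_w(x)\,\Ind\{\norm{x}\le2\sqrt d\}.
\]
We have $\pr(\norm{x}>2\sqrt d)\le e^{-d/2}$ and $\E g_w^4\le3$. So by Cauchy--Schwarz, $\norm{y_w-g_w}_2\le\sqrt{\eps/2}+(3e^{-d/2})^{1/4}\le\sqrt\eps$. Thus $y_w$ has $\opt\le\eps$, and a correct output for $y_w$ is within $O(\sqrt\eps)$ of $g_w$.

The labeling $y_0$ has $\opt=0$ and $p=1/2$. So with probability at least $0.9$, the algorithm run on $y_0$ halts after $\poly(t)$ queries with some output $\hat h$. Draw $w$ uniformly from the sphere, independently of this run. The spherical cap bound $\pr(w\cdot e_1\ge u)\le e^{-du^2/2}$ \cite[Lemma 2.2]{Bal97} shows that each query $x$ has $y_w(x)\ne y_0(x)$ with probability at most $e^{-t^2/8}$. Hence, with probability at least $0.9-o(1)$, the run on $y_w$ with the same random choices also returns $\hat h$.

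Since $\norm{g_w-g_{-w}}_2^2=2t\eps$, the function $\hat h$ is within $O(\sqrt\eps)$ of at most one of $g_w$ and $g_{-w}$. So on average over $w$, the algorithm succeeds on $y_w$ with probability at most $0.5+0.1+o(1)<0.9$. \qed

\subsection{Proof of Proposition~\ref{prop stop}}

Assume the events in the proof of Theorem~\ref{th main}. Assume also the conclusion of Lemma~\ref{lm select} for $(h,h')=(0,0)$ in every stage, and for $(h,h')=(0,h^*)$ in every stage with $n\ge1/p$. All of these hold with probability at least $1-2\delta$. If $h^*=0$, the claim follows from \eqref{eq oracle}, so let $h^*\ne0$. By Lemma~\ref{lm depth}, $\norm{h^*}_2^2\le4R^2p$.

If the algorithm halts at a stage $n\ge KN$, its output is accurate by the proof of Theorem~\ref{th main}. Otherwise the stopping rule was met with $n<K/p$, and
\[
\norm{y}_2^2\ge\score(0)^2/25\ge16KR^2/n\ge16R^2p\ge4\norm{h^*}_2^2 .
\]
Then $\norm{y}_2\le2\norm{\xi}_2$ by the triangle inequality. Since $0\in\cH$, the output is accurate by \eqref{eq oracle}.

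Now let $\opt\le\eps$. We show that the algorithm halts with $n=O(R^2/\norm{h^*}_2^2)$. This suffices, because $n=O(Q)$ always, and $\norm{h^*}_2^2=\Omega(r^2p/\log(1/p))$ by Lemma~\ref{lm depth}. If $\norm{h^*}_2<20\norm{\xi}_2$, then $\norm{h^*}_2^2=O(\eps)$, so even the last stage satisfies the bound. Otherwise, consider a stage with $n\ge6400KR^2/\norm{h^*}_2^2$. It has $n\ge1/p$, so $\score(0)\ge\norm{h^*}_2/2-5\norm{\xi}_2\ge\norm{h^*}_2/4$, and the stopping rule is met. \qed

\end{document}
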